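\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{proposition}{Proposition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\title{\Large\textbf{Extremes of the Composed Error in Stochastic Frontier
Models:\\ A Short Proof and a Sharp Condition}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The tail tests of Horrace and Wang (2020) rest on a limit theorem: the $k$
largest values of the composed error have a joint extreme value limit with the
tail index of the noise. We give a short proof that requires neither densities
nor moments of the error components. For heavy-tailed noise it yields the
theorem in full. For thin-tailed noise the theorem is false as stated, and we
give a counterexample. Under the original assumptions, it holds for every
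inefficiency distribution if and only if the log hazard rate of the noise is
uniformly continuous near infinity. Our proof covers this entire class,
including normal and Laplace noise, where the original argument breaks down.
\end{abstract}

\section{Introduction}

In the stochastic frontier model, the regression error is $Z=W-U$, where $W$ is
noise and $U\geq0$ is an independent inefficiency term. The noise has been
modeled as normal (Aigner et al.\ 1977), Laplace (Horrace and Parmeter 2018) and
Student-t (Wheat et al.\ 2019). Horrace and Wang (2020), henceforth HW, test
thin tails against heavy tails using only the largest
residuals.\footnote{All references to HW concern the arXiv version of June 2020.
We have not compared it with the later journal version.} Their main theorem
(their Proposition 1) asserts that if $W$ is in the domain of attraction of an
extreme value (EV) distribution with index $\xi\geq0$, then, under smoothness
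and moment conditions, the $k$ largest values of $Z$ have the joint EV limit
with the same index.

HW compare the distribution functions of $Z$ and $W$, and then their densities,
aiming to show that $U$ is negligible. This requires the hazard rate of $W$ to
tend to zero, which fails for normal and Laplace noise. Those two cases can be
recovered from work on products of random variables, since $e^Z=e^We^{-U}$.
Breiman's (1965) lemma handles Laplace noise. Normal noise is handled by Theorem
1.1 of D\k{e}bicki et al.\ (2013), which is the closest earlier result. It
assumes that $e^W$ is in the Gumbel domain with a regularly varying scale
function. Its proof combines a truncation lemma for rapidly varying tails with
the uniform convergence theorem for regularly varying
functions.\footnote{Hashorva et al.\ (2010, Theorem 3.1) instead impose regular
variation on the bounded factor at its endpoint. They obtain exact tail
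asymptotics, which we do not need. These conditions and those of D\k{e}bicki et
al.\ are the antecedents of Assumptions 2(ii) and 2(i) below, respectively.}

Our proof replaces these three arguments with one observation. Given $U$ and the
event $Z>t$, the excess $Z-t$ is the excess of $W$ over the higher threshold
$t+U$. If $a(\cdot)$ is the scale of the excesses of $W$, then $(Z-t)/a(t+U)$
has the desired limit, whatever the distribution of $U$. It only remains to
replace $a(t+U)$ by $a(t)$, and one elementary inequality does this. We never
approximate the tail probability or the density of $Z$. Conditioning on $U$ and
truncating it is also the plan of D\k{e}bicki et al.\ (2013), and random
normalization is a familiar device in conditional EV theory (Heffernan and
Resnick 2007). Used together, they remove the need for regular variation of the
scale.

The theorem cannot be proved exactly as HW state it, because that statement is
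false. What we prove is the following. If $\xi>0$, it holds in full, even
without the smoothness and moment conditions. If $\xi=0$, it holds for every $U$
provided that $a(t+u)/a(t)\to1$ as $t\to\infty$ and $u\downarrow0$. Whenever
this condition fails, some bounded $U$ violates the conclusion. Thus the short
proof reaches every noise distribution for which the theorem is true. We have
not found this characterization in earlier work.

Section 2 states the results, Section 3 gives examples and the counterexample,
and Section 4 offers closing comments. Appendix A contains all proofs.

\section{Limits of the Largest Order Statistics}

Section 2.1 treats directly observed errors, and Section 2.2 treats regression
residuals. Section 2.3 shows that the condition added for $\xi=0$ is necessary.

\subsection{The case without covariates}

Let $H_\xi(v)=(1+\xi v)^{-1/\xi}$ for $1+\xi v>0$, with $H_0(v)=e^{-v}$. The EV
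distribution is $G_\xi=\exp(-H_\xi)$, with density $g_\xi$. We write
$F\in\mathcal{D}(G_\xi)$ if $F^n(a_nv+b_n)\to G_\xi(v)$ for some $a_n>0$ and
$b_n$. Put $S(t)=\PP(W>t)$ and $Z_i=W_i-U_i$, and let
$\mathbf{Z}_+=(Z_{n:n},\ldots,Z_{n:n-k+1})^\intercal$ list the $k$ largest of
$Z_1,\ldots,Z_n$ in decreasing order.

\paragraph{Assumption 1}
\begin{description}
\item (i) The pairs $(U_i,W_i)$ are independent copies of $(U,W)$.
\item (ii) $U$ is nonnegative and independent of $W$.
\item (iii) $S(t)>0$ for all $t$, and $F_W\in\mathcal{D}(G_\xi)$ for some
$\xi\geq0$.
\end{description}

HW assume, in addition, that $\EE U<\infty$, that $F_W$ has two bounded
continuous derivatives, and that $f_W'$ eventually increases to zero. We use
none of these. Shifting $U$ only shifts $Z$, so we take the left endpoint of its
support to be zero throughout. Then $\PP(U\leq\delta)>0$ for every $\delta>0$.

The proof uses two textbook facts. Each concerns a single distribution $F$ with
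an everywhere positive survival function $S$, and an index $\xi\geq0$.

\begin{description}
\item (E1) $F\in\mathcal{D}(G_\xi)$ if and only if there is a positive
\emph{scale function} $a$ such that
\begin{equation}\label{excess}
\sup_{v\geq0}\left|\frac{S(t+va(t))}{S(t)}-H_\xi(v)\right|\to0
\quad\text{as }t\to\infty .
\end{equation}
See Balkema and de Haan (1974) and Pickands (1975).
\item (E2) In that case one can take $a(t)=\xi t$ if $\xi>0$. If $\xi=0$, one
can take $a$ absolutely continuous with $a'(t)\to0$. See Balkema and de Haan
(1972) and de Haan and Ferreira (2006, Theorems 1.2.5 and 1.2.6).
\end{description}

From here on, $a$ is the scale function of $W$, chosen as in (E2).

\paragraph{Assumption 2} At least one of the following holds.
\begin{description}
\item (i) For each $\varepsilon>0$ there is a $\delta>0$ such that
$|a(t+u)/a(t)-1|\leq\varepsilon$ for all $u\in[0,\delta]$, once $t$ is large
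enough.
\item (ii) There is a $C<\infty$ such that $\PP(U<2u)\leq C\,\PP(U<u)$ for all
$u>0$.
\end{description}

Part (i) is the main condition, and it leaves $U$ unrestricted. It holds
whenever $a'/a$ is eventually bounded, and so \emph{it is automatic when
$\xi>0$}. Any two scale functions are asymptotically equivalent, so it may be
checked on any of them. Under HW's smoothness conditions, $S/f_W$ is a scale
function (see, e.g., Seifert 2023, Proposition 2). Part (i) then says that the
log hazard rate $\log(f_W/S)$ is uniformly continuous on some half-line
$[c,\infty)$. Part (ii) is a supplement that puts no further restriction on $W$.

\begin{proposition}\label{main}
Under Assumptions 1 and 2, $F_Z\in\mathcal{D}(G_\xi)$. With its normalizing
constants $a_n>0$ and $b_n$, we have for every fixed $k$
\begin{equation}\label{limit}
\frac{\mathbf{Z}_+-b_n}{a_n}\overset{d}{\rightarrow}\mathbf{V}_+,
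\end{equation}
where $\mathbf{V}_+$ has density
$G_\xi(v_k)\prod_{i=1}^k g_\xi(v_i)/G_\xi(v_i)$ on $v_1\geq\cdots\geq v_k$,
$1+\xi v_k>0$.
\end{proposition}

The constants in \eqref{limit} need not be those of $W$. This does not affect
HW's test, whose statistic is invariant to location and scale.

\subsection{The case of regression residuals}

Let $Y_i=\mathbf{X}_i^\intercal\beta_0+Z_i$, and let $\hat\beta$ be any
estimator. Write $\hat{\mathbf{Z}}_+$ for the $k$ largest residuals
$Y_i-\mathbf{X}_i^\intercal\hat\beta$, and put
$\Delta_n=\|\hat\beta-\beta_0\|\max_{i\leq n}\|\mathbf{X}_i\|$.

\begin{proposition}\label{resid}
If \eqref{limit} holds and $\Delta_n=o_p(a_n)$, then \eqref{limit} also holds
with $\hat{\mathbf{Z}}_+$ in place of $\mathbf{Z}_+$.
\end{proposition}

EV scale constants are regularly varying with index $\xi$ (de Haan and Ferreira
2006, Theorems 1.1.6 and B.2.1). Hence $a_n=n^{\xi+o(1)}$, and
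$\Delta_n=O_p(n^{\xi-\varepsilon})$ for some $\varepsilon>0$ is enough. For
$\xi=0$, HW's Proposition 2 assumes $\Delta_n=o_p(f_W(Q_W(1-1/n)))$, where $Q_W$
is the quantile function. That rate is $n^{-1+o(1)}$, so their condition implies
ours. For $\xi>0$, they state the rate $o_p(n^\xi)$, which differs from ours by
a slowly varying factor, while their proof uses $o_p(1)$, which implies
ours.\footnote{For a general estimator the slowly varying factor matters.
Suppose $\xi>0$ and $a_n=o(n^\xi)$. Take $X_i$ to be Bernoulli$(1/2)$ and
independent of $Z_i$, and take $\hat\beta=\beta_0+a_n$. Then
$\Delta_n=o(n^\xi)$, but the normalized largest residual has limit distribution
$\{G_\xi(v)G_\xi(v+1)\}^{1/2}$, which is not of the type of $G_\xi$.}

\subsection{Necessity of the condition on noise $W$}

Only $\xi=0$ is at issue. Write $\PP_t$ and $\EE_t$ for probability and
expectation given $Z>t$. Consider the property that, for some nonrandom
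$s(t)>0$,
\begin{equation}\label{conc}
\PP_t\left(\left|\frac{a(t+U)}{s(t)}-1\right|>\varepsilon\right)\to0
\quad\text{as }t\to\infty,\text{ for every }\varepsilon>0 .
\end{equation}
We prove Proposition \ref{main} by verifying \eqref{conc} with $s=a$. The next
result shows that \eqref{conc} describes all pairs $(W,U)$ for which the limit
theorem holds.

\begin{proposition}\label{sharp}
Let Assumption 1 hold with $\xi=0$.
\begin{description}
\item (i) Constants satisfying \eqref{limit} exist if and only if \eqref{conc}
holds for some $s$.
\item (ii) If $W$ violates Assumption 2(i), then there is a distribution for $U$
on $[0,1]$ such that \eqref{limit} fails, already for $k=1$, for every choice of
$a_n$ and $b_n$.
\end{description}
\end{proposition}

\section{Illustrations}

\subsection{Standard specifications}

Each scale function below has $a'/a$ bounded near infinity, so Proposition
\ref{main} applies with arbitrary $U$.

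\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lcc}
\hline\hline
Noise $W$ & $\xi$ & A scale function\\ \hline
Student-t, Pareto, F & $>0$ & $\xi t$\\
Standard Laplace or logistic & $0$ & $1$\\
Standard normal & $0$ & $1/t$\\
$S(t)=\exp(-t^p)$ for large $t$, with $p>0$ & $0$ & $t^{1-p}/p$\\
$S(t)=\exp(-e^t)$ & $0$ & $e^{-t}$\\ \hline
\end{tabular}
\end{center}

Assumption 2(ii) holds if $\PP(U<u)\sim cu^p$ as $u\downarrow0$, with $c>0$ and
$p\geq0$. Half-normal, truncated normal, exponential and gamma inefficiency are
therefore covered for every $W$ in Assumption 1.

The second and third rows locate the gap in HW's proof. It uses the normalizing
constants of $W$ and claims that $nf_W(a_nv+b_n)\to0$. This quantity tends to
$e^{-v}$ for Laplace noise and to infinity for normal noise. In the Laplace case
$\PP(Z>t)=S(t)\,\EE e^{-U}$ for $t\geq0$, so $U$ is not negligible: it moves the
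centering by $\log\EE e^{-U}$.

\subsection{A counterexample to the original statement}

Let $S(t)=\exp(-e^{t^3})$ for $t\in\mathbb{R}$. The hazard rate
$h(t)=3t^2e^{t^3}$ satisfies $h'=o(h^2)$ and $h''=o(h^3)$ as $t\to\infty$. Thus
$a=1/h$ has $a'\to0$, and
\[
\frac{S(t+va(t))}{S(t)}
=\exp\left(-\int_0^v\frac{a(t)}{a(t+wa(t))}\,dw\right)\to e^{-v}.
\]
The convergence is uniform in $v\geq0$ by monotonicity, so
$F_W\in\mathcal{D}(G_0)$. Next,
\[
f_W=hS,\qquad f_W'=(h'-h^2)S,\qquad f_W''=(h^3-3hh'+h'')S .
\]
The first two functions are continuous and vanish at $\pm\infty$, and the third
is eventually positive. Hence $W$, together with any bounded independent
$U\geq0$, satisfies all of HW's Assumption 1. However,
$a(t+t^{-2})/a(t)\to e^{-3}$, so our Assumption 2(i) fails. Proposition
\ref{sharp}(ii) then gives a $U\in[0,1]$ for which the conclusion of HW's
Proposition 1 is false.

\section{Concluding remarks}

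Inefficiency affects large values of the composed error only by raising the
threshold that the noise must exceed. The EV limit survives when this random
increase leaves the scale of the excess asymptotically nonrandom. That is so for
all the standard specifications in Section 3.1, so the limit theory behind HW's
right-tail test is valid for them, including the normal and Laplace null
hypotheses. HW's two-tail result (their Proposition 3) also involves the left
tail of $Z$, where both components can be large, and we make no claim about it.

\appendix
\section*{Appendix}
\section{Proofs}

\subsubsection*{Proof of Proposition \ref{main}}

\emph{Step 1: the excess on a random scale.} By independence,
$\PP_t(Z-t>y\mid U)=S(t+U+y)/S(t+U)$ for $y\geq0$. Since $t+U\geq t$, we may
apply \eqref{excess} at the threshold $t+U$ and average. This gives, uniformly
in $y\geq0$,
\begin{equation}\label{mix}
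\PP_t(Z-t>y)=\EE_t\,H_\xi\!\left(\frac{y}{a(t+U)}\right)+o(1).
\end{equation}
If \eqref{conc} holds, then $\PP_t(Z-t>vs(t))\to H_\xi(v)$ by bounded
convergence, and uniformly in $v\geq0$ by monotonicity. So \eqref{conc} implies
$F_Z\in\mathcal{D}(G_\xi)$, by (E1).

\medskip\noindent
\emph{Step 2: Assumption 2(i) gives \eqref{conc} with $s=a$.} Because $S$ is
nonincreasing, for all $r,\delta>0$,
\begin{equation}\label{key}
\PP_t(U>r)=\frac{\EE[S(t+U)\mathbf{1}\{U>r\}]}{\EE[S(t+U)]}
\leq\frac{\PP(U>r)}{\PP(U\leq\delta)}\cdot\frac{S(t+r)}{S(t+\delta)} .
\end{equation}
If $\xi>0$, then $a(t+U)/a(t)=1+U/t$, and \eqref{key} with
$r=\delta=\varepsilon t$ gives \eqref{conc}.

If $\xi=0$, fix $\varepsilon,M>0$, take $\delta$ from Assumption 2(i), and put
$r=\delta+Ma(t+\delta)$. Since $a'\to0$, the function $a$ varies by
$o(a(t+\delta))=o(a(t))$ on $[t+\delta,t+r]$. Hence
$|a(t+u)/a(t)-1|\leq2\varepsilon$ for all $u\in[0,r]$ once $t$ is large. By
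\eqref{key} and \eqref{excess},
\[
\limsup_{t\to\infty}
\PP_t\left(\left|\frac{a(t+U)}{a(t)}-1\right|>2\varepsilon\right)
\leq\frac{e^{-M}}{\PP(U\leq\delta)} .
\]
Letting $M\to\infty$ gives \eqref{conc}.

\medskip\noindent
\emph{Step 3: from the maximum to the $k$ largest values.} This step is
classical (Weissman 1978), and we include it for completeness. Taking logarithms
in $F_Z^n(a_nv+b_n)\to G_\xi(v)$ gives $n\PP(Z>a_nv+b_n)\to H_\xi(v)$. Inverting
these monotone functions shows that the quantile function $Q_Z$ satisfies
\[
\frac{Q_Z(1-x/n)-b_n}{a_n}\to H_\xi^{-1}(x)
\quad\text{locally uniformly in }x>0 .
\]
Represent $Z_i$ as $Q_Z(1-R_i/n)$, with $R_1,\ldots,R_n$ independent and uniform
on $(0,n)$. The $k$ smallest $R_i$ have joint density
\[
\frac{n!}{(n-k)!\,n^k}\left(1-\frac{x_k}{n}\right)^{n-k}\to e^{-x_k},
\qquad 0<x_1<\cdots<x_k<n .
\]
By Scheff\'e's lemma and the locally uniform convergence above,
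$(\mathbf{Z}_+-b_n)/a_n$ converges in law to the image of the density $e^{-x_k}$
under $v_i=H_\xi^{-1}(x_i)$. This image has the stated density, because
$e^{-H_\xi}=G_\xi$ and $|H_\xi'|=g_\xi/G_\xi$. The proposition is now proved
under Assumption 2(i).

\medskip\noindent
\emph{Supplement: Step 2 under Assumption 2(ii).} We may assume $\xi=0$. Fix
$M>0$. For large $t$ and all $x\geq Ma(t)$, we have
$a(t+x)\leq a(t)+x/M\leq2x/M$, and so $S(t+2x)\leq2e^{-M/2}S(t+x)$ by
\eqref{excess}. Take $x=U/2$, and then apply Assumption 2(ii) conditionally on
$W$:
\[
\PP\big(Z>t,\ U\geq2Ma(t)\big)\leq2e^{-M/2}\,\PP\big(U<2(W-t)\big)
\leq2Ce^{-M/2}\,\PP(Z>t).
\]
Thus $U/a(t)$ is bounded in $\PP_t$-probability as $t\to\infty$. Since $a'\to0$,
\eqref{conc} holds with $s=a$. $\blacksquare$

\subsubsection*{Proof of Proposition \ref{resid}}

Each residual is within $\Delta_n$ of the corresponding $Z_i$. Order statistics
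are nondecreasing in every observation and commute with a common shift. Each
entry of $\hat{\mathbf{Z}}_+-\mathbf{Z}_+$ is therefore at most
$\Delta_n=o_p(a_n)$ in absolute value, and Slutsky's lemma applies.
$\blacksquare$

\subsubsection*{Proof of Proposition \ref{sharp}}

\emph{Part (i).} Steps 1 and 3 above do not use Assumption 2, and they show that
\eqref{conc} implies \eqref{limit}. Conversely, the first coordinate of
\eqref{limit} gives $F_Z\in\mathcal{D}(G_0)$, so $Z$ has a scale function $s$ by
(E1). Put $T_t=\exp\{-s(t)/a(t+U)\}$. Equation \eqref{mix} at $y=s(t)$ and
$y=2s(t)$ gives $\EE_tT_t\to e^{-1}$ and $\EE_tT_t^2\to e^{-2}$. Hence
$\EE_t(T_t-e^{-1})^2\to0$, which implies \eqref{conc}.

\medskip\noindent
\emph{Part (ii).} If Assumption 2(i) fails, there are an $\varepsilon>0$ and a
sequence of pairs $(t,u)$, with $t\to\infty$ and $0<u\to0$, along which
\begin{equation}\label{bad}
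|a(t+u)-a(t)|>\varepsilon a(t).
\end{equation}
The left side tends to zero because $a'\to0$. So $a(t)\to0$ and $a(t+u)\to0$
along the sequence. By \eqref{excess} at the threshold $t+u$, it follows that
$S(t+x)/S(t+u)\to0$ along the sequence, for every fixed $x>0$.

Set $x_j=2^{-j}$ for $j\geq1$, and $p_1=1$. Given $p_j>0$, choose $(t_j,u_j)$ so
far along the sequence that
\[
t_j\geq j,\qquad u_j<x_j,\qquad S(t_j)\leq\tfrac12,\qquad
S(t_j+x_j)\leq p_jS(t_j+u_j),
\]
and define $p_{j+1}=p_jS(t_j+u_j)\leq p_j/2$. Let $\mu$ be the measure that, for
each $j$, puts
\[
\text{mass }\ p_{j+1}/S(t_j)\leq p_j\ \text{ at }x_j,
\qquad\text{and mass }\ p_j\ \text{ at }x_j+u_j .
\]
Its total mass is at most $2\sum_jp_j\leq4$. Let $U$ have the distribution
proportional to $\mu$. Then $U\in[0,1]$, and the left endpoint of its support is
zero.

Put $\tau_j=t_j-x_j$. Under $\PP_{\tau_j}$, the distribution of $U$ is
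proportional to $S(\tau_j+u)\,\mu(du)$. This measure assigns the following
weights.
\begin{itemize}
\item The atoms $x_j$ and $x_j+u_j$ each have weight exactly $p_{j+1}$.
\item The atoms with index $i>j$ have total weight at most
$2\sum_{i>j}p_i\leq4p_{j+1}$.
\item The atoms with index $i<j$ lie in $[2x_j,1]$, so their total weight is at
most $4S(t_j+x_j)\leq4p_{j+1}$.
\end{itemize}
Consequently $a(\tau_j+U)$ takes each of the values $a(t_j)$ and $a(t_j+u_j)$
with $\PP_{\tau_j}$-probability at least $1/10$. If \eqref{conc} held, both
values would be asymptotic to $s(\tau_j)$, contradicting \eqref{bad}. By part
(i) with $k=1$, no constants satisfy \eqref{limit}. $\blacksquare$

\end{document}
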